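# On Moment Bounds for Nonnegative Random Variables with Few Negative Cross Terms or Low Rank Square Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest expected value of a maximum of quadratic functions of nonnegative random variables, given their means, their variances and lower bounds on their covariances. This bound is known to be tractable when no cross term is negative. For general quadratics it is the value of a completely positive program. We show that it can be computed in polynomial time when the negative cross terms come from a fixed number of variables and a fixed number of squares. This includes the maximum of any number of square losses, for which the doubly nonnegative relaxation is not exact. The exponent of the running time is quadratic in the number of exceptional variables and squares, and we prove that this order is optimal under the Exponential Time Hypothesis. The algorithm rests on a new polynomially solvable class of copositivity problems.

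## 1 Introduction

We consider the moment bound

$$
\sup_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}\Big[\max_{k\in[K]}\big(\tilde\xi^TA_k\tilde\xi+b_k^T\tilde\xi+c_k\big)\Big]. \tag{P}
$$

The matrices $A_k$ are symmetric. The set $\mathcal P=\mathcal P(\mu,\Sigma)$ consists of the distributions on a support $\Xi\subseteq\mathbb R^n$ that satisfy

$$
\mathbb E[\tilde\xi]=\mu,\qquad \mathbb E[\tilde\xi_i^2]=\Sigma_{ii}\ \ \forall i,\qquad \mathbb E[\tilde\xi_i\tilde\xi_j]\ge\Sigma_{ij}\ \ \forall i\ne j.
$$

Unless stated otherwise, $\Xi=\mathbb R^n_+$.

Natarajan, Padmanabhan and Ramachandra [16] introduced this ambiguity set. They solved (P) in polynomial time when all off-diagonal entries of the $A_k$ are nonnegative. Unluturk, Padmanabhan and Natarajan [19] removed the sign restriction and obtained a completely positive program. We ask what lies between these two results: how fast does the cost of (P) grow as negative entries are introduced?

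**Motivation.** The motivating application in [19] is regression. A square loss $(a^T\xi+\beta)^2$ has matrix $aa^T$, which violates the sign restriction as soon as $a$ has entries of both signs. The restriction also fails when one asks for the smallest possible covariance of a single pair. With Bernoulli variables, a few offending coordinates can be handled by enumerating their values. No such enumeration is available on $\mathbb R^n_+$. The following definition covers both examples.

**Definition 1.1.** A *correction of order $\tau$* for a symmetric matrix $A$ is a pair $(S,H)$, with $S\subseteq[n]$ and $H\succeq0$ rational, such that

$$
|S|+\operatorname{rank}H\le\tau\qquad\text{and}\qquad (A-H)_{ij}\ge0\quad\text{for all distinct } i,j\notin S.
$$

Corrections are part of the input, and in the two basic cases they are easy to find. If $A\succeq0$ has rank $\tau$, take $(\emptyset,A)$. If $\tau$ rows and the corresponding columns contain all negative off-diagonal entries, take $H=0$ and find $S$ by enumeration.

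We make three contributions.

(i) If every $A_k$ has a correction of order $\tau$, then (P) can be solved to accuracy $\epsilon$ in time $n^{O(\tau^2)}\operatorname{poly}(L,\log(1/\epsilon))$, where $L$ is the input length (Theorem 3.2). The main step is an exact copositivity test with the same exponent (Theorem 3.1).

(ii) Under the Exponential Time Hypothesis (ETH), the exponent cannot be improved to $o(\tau^2)$. This holds for $K=1$, both for a sum of $\tau$ squares and for an objective with only $\tau$ cross terms (Theorem 4.1).

(iii) We show that the doubly nonnegative relaxation is already inexact for $\tau=1$. We also show that one square suffices for NP-hardness if its sign is reversed or if the support is $\{0,1\}^n$ (Section 5).

Table 1 summarizes the resulting picture.

**Table 1.** Cost of (P), up to factors polynomial in $L$ and $\log(1/\epsilon)$.

| Support | Negative entries in $\tau$ rows and columns | $A_k\succeq0$ of rank $\tau$ |
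|---|---|---|
| $\mathbb R^n$ | polynomial [19] | polynomial [19] |
| $\mathbb R^n_+$ | $n^{O(\tau^2)}$, tight under ETH | $n^{O(\tau^2)}$, tight under ETH |
| $\{0,1\}^n$ | at most $2^\tau$ | NP-hard for $\tau=1$ |

Section 2 reviews earlier work. Section 3 develops the algorithm, and Section 4 proves that its exponent is tight. Section 5 contains the examples, and Section 6 concludes.

**Notations:** We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and $A\bullet B=\operatorname{trace}(A^TB)$. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. Index sets as subscripts select entries, rows or blocks. A *Z-matrix* is a symmetric matrix with nonpositive off-diagonal entries. A *Stieltjes matrix* is a positive definite Z-matrix. All input data are rational and encoded in binary, and in running times we take $n\ge2$ and $\tau\ge1$.

## 2 Literature Review

### 2.1 Tractable Cases of Copositivity

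A symmetric matrix $G$ is copositive if $u^TGu\ge0$ for all $u\ge0$. Deciding this is co-NP-complete [15]. Three lines of work on special cases are relevant here.

The first uses signs. A copositive matrix whose positive off-diagonal entries lie in one row and column is the sum of a positive semidefinite matrix and a nonnegative matrix; see Shaked-Monderer [18] and Blekherman, Dey, Dunbar and Kocuk [3, Example 1]. These papers also eliminate, by Schur complements, blocks whose rows have no positive off-diagonal entry. With two exceptional rows the decomposition can fail (see Proposition 5.1), and there may be no such block. Theorem 3.1 allows any fixed number of exceptional rows.

The second uses low rank. Nonnegative principal components [2] and box constrained quadratic programs [12] can be computed in time $n^{O(r)}$ for matrices of rank $r$, essentially by listing the cells of a hyperplane arrangement. This requires the variables to decouple once $r$ parameters are fixed. In our setting they remain coupled through an arbitrary Z-matrix. Theorem 4.1 shows that this changes the order of the exponent.

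The third uses inertia. Quadratic programming is NP-hard with one negative eigenvalue [17]. Cui, Chang, Hong and Pang [9] test copositivity with two negative eigenvalues by parametric convex programming, and Chen and Xia [6] recently proved that this case is co-NP-complete. Thus a positive semidefinite matrix minus two squares is hard. Theorem 3.1 shows that a Z-matrix minus any fixed number of squares is easy.

### 2.2 Moment Bounds and Tools

The closest results on (P) are those of [16] and [19]. The latter also proves NP-hardness for Bernoulli support and gives a semidefinite program for $\Xi=\mathbb R^n$. Burer, Natarajan and Willemsen [4] study the same ambiguity set on $[0,1]^n$ through submodular quadratic minimization. We know of no earlier polynomial time algorithm on $\mathbb R^n_+$ for one general square loss.

Our algorithm starts from the classical least element theory of Z-matrices [7, 8]. We use three standard facts from [7]:

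- A Stieltjes matrix has a nonnegative inverse.
- The Schur complement of a positive definite principal block in a Z-matrix is a Z-matrix.
- If a Z-matrix $M$ is not positive definite, then $Mv\le0$ for some nonzero $v\ge0$.

Using Helly's theorem to determine an optimal point by a few constraints is also standard [1]. We use the polynomial solvability of convex quadratic programs [13] and the ellipsoid method [10].

The lower bound starts from the W[1]-hard clique problem. Under ETH, no algorithm decides whether a graph on $\nu$ vertices has a clique of size $c$ in time $g(c)\nu^{o(c)}$, for any computable $g$ [5].

## 3 A Polynomial Time Algorithm

We first study quadratic forms

$$
Q(x,y)=x^TCx-2y^TBx+y^TMy,\qquad x\in\mathbb R^r,\ y\in\mathbb R^m_+,
$$

where $M$ is a Z-matrix, $C$ is symmetric and $B$ is arbitrary. We call $(C,B,M)$ a *system of dimension $r$*. The exceptional variables and squares will be collected in $x$, and we will remove them one at a time.

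### 3.1 Least Elements

Let

$$
\Pi(x)=\{y\ge0:My\ge Bx\},\qquad D=\{x:\Pi(x)\ne\emptyset\}.
$$

The set $D$ is a polyhedral cone. The next lemma collects classical facts, with a proof for completeness.

**Lemma 3.1.** For $x\in D$, the set $\Pi(x)$ has a least element $y(x)$. Put $f(x)=Q(x,y(x))$.

(i) Each $y_i(\cdot)$ is convex, continuous, piecewise linear and positively homogeneous on $D$.

(ii) A vector $y\in\Pi(x)$ with support $I$ equals $y(x)$ if and only if $(My-Bx)_I=0$ and $M_{II}\succ0$.

(iii) Along a segment in $D$ with direction $d$, the function $f$ is piecewise quadratic and has the continuous derivative $2d^T(Cx-B^Ty(x))$.

(iv) If $M\succ0$, then $D=\mathbb R^r$ and $f(x)=\min_{y\ge0}Q(x,y)$.

*Proof.* Since $M$ is a Z-matrix, $\Pi(x)$ is closed under coordinatewise minima. Hence a minimizer of $\mathbf 1^Ty$ over $\Pi(x)$ is a least element. Moreover, $y_i(x)$ is the value of a linear program with right-hand side $Bx$, which gives (i).

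For (ii), let $y=y(x)$. If a row $i\in I$ were slack, we could decrease $y_i$. If $M_{II}$ were not positive definite, there would be a nonzero $v\ge0$ supported in $I$ with $Mv\le0$, and we could subtract a small multiple of $v$. Conversely, if both conditions hold, then every $\hat y\in\Pi(x)$ satisfies
$$M_{II}\hat y_I\ge(M\hat y)_I\ge M_{II}y_I.$$
Since $M_{II}^{-1}\ge0$, this gives $\hat y\ge y$.

For (iii), take $I$ with $M_{II}\succ0$ and consider the polyhedral cone of those $x$ for which $(M_{II}^{-1}B_Ix,0)\in\Pi(x)$. By (ii), this vector is $y(x)$, and these cones cover $D$. On each cone, $f(x)=x^T(C-B_I^TM_{II}^{-1}B_I)x$, and this quadratic has gradient $2(Cx-B^Ty(x))$.

Part (iv) follows from (ii) and the optimality conditions. ∎

Define

$$
N=\{x\in D\setminus\{0\}:f(x)\le0\}.
$$

This set is semialgebraic, so it has finitely many connected components. Each component is open relative to $N$, closed in $\mathbb R^r\setminus\{0\}$, and invariant under positive scaling. We call a component *interior* if it lies in $\operatorname{int}D$.

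We will find a point in every interior component. This is more than deciding whether $N$ is empty, and the stronger goal is what makes an induction possible. Our reduction may create new components, but it retains a component that leads back to the one being sought.

### 3.2 Reducing the Dimension

Let $r\ge2$. For $s\in\{-1,1\}$ and $J\subseteq[m]$, put

$$
X(s,J)=\{x\in D:\ x_r=s,\ y_i(x)=0\ \ \forall i\in J\}.
$$

This is the projection of the polyhedron $\{(x,y):x_r=s,\ y\in\Pi(x),\ y_J=0\}$.

We build a set $\mathcal C$ of points and a set $\mathcal H$ of normal vectors. Initially $\mathcal C$ is empty and $\mathcal H$ contains the unit vector $e_r$. For both signs $s$ and every $J$ with $|J|\le r$, do the following.

(a) If $X(s,J)\ne\emptyset$, add its point of minimum norm to $\mathcal C$.

(b) If $X(s,J)=\emptyset$ and $J\ne\emptyset$, find vectors $\lambda^i\in\mathbb R^m_+$, $i\in J$, with
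$$
(M\lambda^i)_j\le0\ \ \forall j\ne i,\qquad \sum_{i\in J}B^T\lambda^i=se_r. \tag{1}
$$
Add the nonzero vectors among $h^i=B^T\lambda^i$ to $\mathcal H$.

A solution of (1) exists by Farkas' lemma, because the conditions $sx_r>0$, $y^i\in\Pi(x)$ and $y^i_i=0$ for $i\in J$ are inconsistent.

**Lemma 3.2.** Every component $\Omega$ of $N$ satisfies at least one of the following.

(i) $\Omega$ meets $h^\perp$ for some $h\in\mathcal H$.

(ii) Some $p\in\mathcal C$ satisfies $\operatorname{supp}y(p)\subseteq\operatorname{supp}y(x)$ for all $x\in\Omega$.

*Proof.* We may assume that $\Omega$ misses $e_r^\perp$, so that $sx_r>0$ on $\Omega$ for one sign $s$. In particular, $X(s,\emptyset)\ne\emptyset$. Let
$$J^*=\{i:y_i(x)=0\text{ for some }x\in\Omega\}.$$
The convex sets $X(s,\{i\})$ lie in an affine space of dimension $r-1$.

Suppose $X(s,J^*)=\emptyset$. By Helly's theorem, $X(s,J)=\emptyset$ for some nonempty $J\subseteq J^*$ with $|J|\le r$. Fix $x\in\Omega$. By (1), some $i\in J$ has $(h^i)^Tx>0$. Choose $\hat x\in\Omega$ with $y_i(\hat x)=0$. Then
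$$(h^i)^T\hat x\le(\lambda^i)^TMy(\hat x)\le0.$$
Since $\Omega$ is connected, (i) holds.

Otherwise, let $p$ be the point of minimum norm in $X(s,J^*)$. If $J^*=\emptyset$, then $p\in\mathcal C$. If not, the convex sets $X(s,\{i\})\cap\{x:\|x\|<\|p\|\}$, $i\in J^*$, have empty intersection. By Helly's theorem, so does a subfamily indexed by a set $J$ with $|J|\le r$. Then $p$ is also the point of minimum norm in $X(s,J)$, so again $p\in\mathcal C$. The support of $y(p)$ is disjoint from $J^*$, which gives (ii). ∎

In case (i), we reduce the dimension by restricting to a hyperplane. In case (ii), we use two eliminations.

Fix $p\in\mathcal C$, and let $E=\operatorname{supp}y(p)$ and $R=[m]\setminus E$. By Lemma 3.1, $M_{EE}\succ0$. Minimizing $Q$ over unrestricted $y_E$ gives the system

$$
\begin{aligned}
C'&=C-B_E^TM_{EE}^{-1}B_E,\\
B'&=B_R-M_{RE}M_{EE}^{-1}B_E,\\
M'&=M_{RR}-M_{RE}M_{EE}^{-1}M_{ER}.
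\end{aligned}
$$

Primes will mark all objects belonging to this system. Whenever $(My-Bx)_E=0$, we have

$$
M'y_R-B'x=(My-Bx)_R,\qquad Q'(x,y_R)=Q(x,y). \tag{2}
$$

Put $d=-p$, $b=B'd$ and $\gamma=d^TC'd$. Applying (2) at $(p,y(p))$ shows that $b\ge0$.

Since $d_r\ne0$, each $x$ is uniquely $z+td$ with $z\in e_r^\perp\cong\mathbb R^{r-1}$. We call $z$ the *projection* of $x$. If $\gamma>0$, define $Q''(z,y)=\min_tQ'(z+td,y)$. The minimum is attained at

$$
t(z,y)=(b^Ty-d^TC'z)/\gamma.
$$

The $y$-block of $Q''$ is $M''=M'-bb^T/\gamma$, which is a Z-matrix because $b\ge0$. So $Q''$ defines a system of dimension $r-1$, and expansion gives

$$
M''y-B''z=M'y-B'\big(z+t(z,y)d\big). \tag{3}
$$

For $z\in D''$, let $\Phi(z)=z+t(z,y''(z))d$. Since $M'\succeq M''$, equation (3) and Lemma 3.1(ii) give

$$
\Phi(z)\in D',\qquad y'(\Phi(z))=y''(z),\qquad f'(\Phi(z))=f''(z). \tag{4}
$$

In particular, $\Phi$ maps $N''$ continuously into $N'$.

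**Lemma 3.3.** Let $\Omega$ be an interior component of $N$. Suppose that $p$ satisfies Lemma 3.2(ii) and that neither $p$ nor $-p$ lies in $\Omega$. Then $\gamma>0$, and $\Phi$ maps some interior component of $N''$ into $\Omega$.

*Proof.* *Step 1: $\Omega$ is an interior component of $N'$.* The open set $O=\{x\in\operatorname{int}D:y_E(x)>0\}$ contains $\Omega$. Let $x\in O$, and let $I\supseteq E$ be the support of $y(x)$. The block of $M'$ on $I\setminus E$ is a Schur complement of $M_{II}$, so it is positive definite. By (2) and Lemma 3.1(ii), $y'(x)=y_R(x)$ and $f'(x)=f(x)$. Thus $O\subseteq D'$ and $N'\cap O=N\cap O$. The connected set $\Omega$ is therefore both open and closed in $N'$, and it lies in $\operatorname{int}D'$.

*Step 2: $\gamma>0$.* Let $z$ be the projection of any point of $\Omega$. Since $\pm d\notin\Omega$, we have $z\ne0$. The closed set $\{t:z+td\in\Omega\}$ is bounded, since otherwise scaling and passing to a limit would put $d$ or $-d$ in $\Omega$. Let $[t_1,t_2]$ be a component of this set.

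By Step 1 and Lemma 3.1(iii), there are $t_0<t_1$ and $t_3>t_2$ such that $z+[t_0,t_3]d\subseteq\operatorname{int}D'$ and $f'(z+td)>0$ for $t\in[t_0,t_1)\cup(t_2,t_3]$. Half the derivative of $t\mapsto f'(z+td)$ is

$$
g(t)=\gamma t+d^TC'z-b^Ty'(z+td).
$$

Since $b\ge0$, the set $\Pi'(z+td)$ shrinks as $t$ increases, so its least element is nondecreasing in $t$. If $\gamma\le0$, then $g$ is nonincreasing and $f'$ is concave on the segment. This is impossible, because $f'$ is positive at both ends and nonpositive at $t_1$.

*Step 3: $z\in\operatorname{int}D''$.* For $\hat z$ near $z$, the segment $\hat z+[t_0,t_3]d$ lies in $D'$, and $f'$ is larger at both ends than at $t_1$. So $f'$ has a minimizer $\hat t$ in the relative interior of this segment. Put $\hat y=y'(\hat z+\hat td)$. The derivative vanishes at $\hat t$, which means that $\hat t=t(\hat z,\hat y)$. By (3), $\hat y\in\Pi''(\hat z)$.

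*Step 4: $\Phi(z)\in\Omega$.* Apply Step 3 with $\hat z=z$. Then $\hat t\in[t_1,t_2]$ and $y''(z)\le\hat y$, so $t^\circ:=t(z,y''(z))\le\hat t$. By (4) and the convexity of $D'$, the segment $z+[t^\circ,\hat t]d$ lies in $D'$, and $g(t^\circ)=g(\hat t)=0$.

The function $g$ is concave, because $b\ge0$ and the coordinates of $y'$ are convex. Hence $g\ge0$ on $[t^\circ,\hat t]$, and there $f'(z+td)\le f'(z+\hat td)\le0$. The segment avoids the origin, so it lies in $\Omega$. In particular, $\Phi(z)\in\Omega$ and $z\in N''$.

Finally, let $\Omega''$ be the component of $N''$ containing $z$. By continuity, $\Phi(\Omega'')\subseteq\Omega$. Every point of $\Omega''$ is thus the projection of a point of $\Omega$, and Step 3 shows that $\Omega''$ is interior. ∎

**Proposition 3.1.** For a rational system of dimension $r\ge1$ and length $L$, one can compute in time $(m+r+1)^{O(r^2)}\operatorname{poly}(L)$ a list of rational points that meets every interior component of $N$.

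*Proof.* For $r=1$, return $\{-1,1\}$. For $r\ge2$, compute $\mathcal H$ and $\mathcal C$ and proceed as follows.

(a) For each $h\in\mathcal H$, restrict the system to $h^\perp$ using a rational basis. Run the procedure on this system, and add its output to the list.

(b) For each $p\in\mathcal C$, add $\pm p$ to the list. If $\gamma>0$, run the procedure on $(C'',B'',M'')$, and add $\Phi(z)$ for each returned $z\in D''$.

Let $\Omega$ be an interior component. If $\Omega$ meets $h^\perp$, then it contains a component of $N\cap h^\perp$, and that component is interior for the restricted system. So (a) finds a point of $\Omega$ by induction. If $\Omega$ meets none of these hyperplanes, then (b) finds a point of $\Omega$ by Lemmas 3.2 and 3.3.

Each call makes $O(r(m+1)^r)$ recursive calls, and the depth is less than $r$. The remaining work consists of linear algebra, linear programming and convex quadratic programming. If basic solutions are used in (1), Cramer's rule shows that each level multiplies the bit length of the numbers by at most $\operatorname{poly}(m+r)$. All numbers therefore have $(m+r+1)^{O(r)}L$ bits. ∎

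### 3.3 The Copositivity Test

**Theorem 3.1.** Let $G$ be a rational symmetric $n\times n$ matrix, and let $(S,H)$ be a correction of order $\tau$ for $-G$. In time $n^{O(\tau^2)}\operatorname{poly}(L)$, one can find $u\ge0$ with $u^TGu<0$ or conclude that $G$ is copositive.

*Proof.* Call a nonzero $u\ge0$ a *witness* if $u^TGu\le0$. We first show how to find a witness when one exists.

Write $H=V\Lambda V^T$, where $V$ is rational with $\operatorname{rank}H$ columns and $\Lambda$ is rational, diagonal and positive definite. Let $M$ be the principal block of $G+H$ outside $S$. It is a Z-matrix. If $M$ is not positive definite, linear programming finds a nonzero $y\ge0$ with $My\le0$, and extending $y$ by zeros gives a witness. So assume $M\succ0$.

For each $S'\subseteq S$, consider vectors $u=(u_{S'},0,y)$, where the zero block is indexed by $S\setminus S'$. Put $x=(u_{S'},w)$ and

$$
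Q(x,y)=u^TGu+(w-V^Tu)^T\Lambda(w-V^Tu).
$$

This is a system of dimension at most $\tau$ with $y$-block $M$. By Lemma 3.1(iv), all components of $N$ are interior. If $x\in N$ and $u_{S'}\ge0$, then $u=(u_{S'},0,y(x))$ is a witness. Indeed, $u^TGu\le f(x)\le0$, and $u=0$ would force $w\ne0$ and hence $f(x)>0$.

Now choose a witness $u^*$ for which $S'=S\cap\operatorname{supp}u^*$ is minimal. The point $x^*=(u^*_{S'},V^Tu^*)$ is nonzero because $M\succ0$, and $f(x^*)\le0$. Let $\Omega$ be its component. By minimality, every point of $\Omega$ with $u_{S'}\ge0$ has $u_{S'}>0$. These points thus form a nonempty subset of $\Omega$ that is both open and closed, so they are all of $\Omega$. Applying Proposition 3.1 for every $S'$ that gives a system of positive dimension therefore finds a witness.

If $G$ is not copositive, its minimum over the standard simplex is a negative rational of polynomial length [20]. It is therefore at most $-\delta$ for an explicit $\delta=2^{-\operatorname{poly}(L)}$. Apply the procedure to $G+\delta I$, with the same correction. A witness exists exactly when $G$ is not copositive, and any witness has $u^TGu<0$. ∎

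### 3.4 The Moment Bound

Write $\sigma_i^2=\Sigma_{ii}-\mu_i^2$. We need a simple feasibility criterion.

**Lemma 3.4.** If $\mu>0$, $\Sigma_{ii}\ge\mu_i^2$ for all $i$, and $\Sigma_{ij}\le\mu_i\mu_j+\sigma_i\sigma_j$ for all $i\ne j$, then $\mathcal P\ne\emptyset$.

*Proof.* Let $\tilde z$ equal $-\theta$ with probability $1/(1+\theta^2)$, and $1/\theta$ otherwise. It has mean $0$ and variance $1$. For small $\theta>0$, the vector $\mu+\tilde z\sigma$ is nonnegative and satisfies all moment conditions. ∎

**Theorem 3.2.** Suppose that $\mathcal P\ne\emptyset$ and that each $A_k$ is given with a correction $(S_k,H_k)$ of order $\tau$. Then $value(\mathrm P)$ can be computed within additive error $\epsilon$ in time $n^{O(\tau^2)}\operatorname{poly}(L,\log(1/\epsilon))$.

*Proof.* *Step 1: removing degeneracy.* If $\sigma_i=0$, substitute $\xi_i=\mu_i$. This also removes every variable with $\mu_i=0$.

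Next suppose $\Sigma_{ij}=\mu_i\mu_j+\sigma_i\sigma_j$ for some $i\ne j$. Then every feasible distribution satisfies

$$
\tilde\xi_j=\mu_j+(\sigma_j/\sigma_i)(\tilde\xi_i-\mu_i), \tag{5}
$$

and $\sigma_j/\sigma_i=(\Sigma_{ij}-\mu_i\mu_j)/\sigma_i^2$ is rational. Label the pair so that $\mu_j/\sigma_j\ge\mu_i/\sigma_i$. Then $\xi_i\ge0$ implies $\xi_j\ge0$, and we can substitute for $\xi_j$. Its cross moment constraints become lower bounds on the cross moments of $\xi_i$.

This replaces $A_k$ by $T^TA_kT$, where $T\ge0$ has one nonzero entry in each row. The image of $S_k$ together with $T^TH_kT$ is again a correction of order $\tau$. After all such substitutions, each merged variable has the form (5) for a surviving index $i$. The data therefore still have polynomial length.

Now all inequalities in Lemma 3.4 are strict. They involve only rationals and square roots of rationals, so they remain valid within a distance $2^{-\operatorname{poly}(L)}$ of $(\mu,\Sigma)$.

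*Step 2: a bounded dual solution.* Consider

$$
\begin{aligned}
\min\ \ &\rho+\alpha^T\mu+\Gamma\bullet\Sigma\\
\text{s.t.}\ \ &\Gamma\text{ is a Z-matrix},\\
&G_k=\begin{pmatrix}\rho-c_k&(\alpha-b_k)^T/2\\(\alpha-b_k)/2&\Gamma-A_k\end{pmatrix}\text{ is copositive}\quad\forall k\in[K].
\end{aligned}\tag{COP}
$$

The last constraints say that $\rho+\alpha^T\xi+\xi^T\Gamma\xi$ dominates the objective of (P) on $\mathbb R^n_+$. Taking expectations gives $value(\mathrm P)\le value(\mathrm{COP})$.

As a function of feasible data $(\mu,\Sigma)$, the value of (P) is finite and concave. It is nonincreasing in the off-diagonal entries of $\Sigma$. On the neighborhood found in Step 1, its absolute value is at most $2^{\operatorname{poly}(L)}$.

It therefore has a supporting affine function at the given data, whose coefficients $(\rho,\alpha,\Gamma)$ are bounded by $2^{\operatorname{poly}(L)}$ and in which $\Gamma$ is a Z-matrix. Evaluating the supporting inequality at the data $(\xi,\xi\xi^T)$ of a point mass shows that $(\rho,\alpha,\Gamma)$ is feasible for (COP). So the two values agree, and (COP) may be restricted to a box of radius $2^{\operatorname{poly}(L)}$.

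*Step 3: separation.* For a large enough $U=2^{\operatorname{poly}(L)}$, all points within distance $1/2$ of $(U,0,UI-\mathbf 1\mathbf 1^T)$ are feasible, by diagonal dominance. Enlarge the box to contain this ball.

Each $-G_k$ has a correction of order $\tau+1$, obtained by adding the first index to $S_k$. Theorem 3.1 is thus an exact separation oracle for (COP). The ellipsoid method [10] gives the stated accuracy with $\operatorname{poly}(L,\log(1/\epsilon))$ calls on inputs of polynomial length. ∎

This settles the regression problem from the introduction.

**Corollary 3.1.** Let $\mathcal P\neq\emptyset$, let $\mathcal X$ be a nonempty rational polytope, and let $a_k(\cdot)$ and $\beta_k(\cdot)$ be affine. Then
$$
\min_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[\max_{k\in[K]}\big(a_k(x)^T\tilde\xi+\beta_k(x)\big)^2\Big]
$$
can be solved to accuracy $\epsilon$ in time $\operatorname{poly}(L,\log(1/\epsilon))$.

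*Proof.* The inner value is a finite convex function of $x$, and Theorem 3.2 evaluates it with $\tau=1$. A convex function given by an evaluation oracle can be minimized in polynomial time [10, Section 4.3]. We apply this result in the affine hull of $\mathcal X$. ∎

## 4 Tightness Proofs

In this section $K=1$, and $k$ denotes an integer parameter. We encode $k^2$ choices from $[\nu]$ using only $2k-1$ free variables. The key step merges two groups of $k$ variables at the cost of one extra variable.

### 4.1 Encoding Discrete Choices

A *model* is a rational quadratic function $F(x,y)$ of free variables $x\in\mathbb R^r$ and variables $y\in\mathbb R^m_+$, whose $y$-block $M$ is a Stieltjes matrix. Linear and constant terms are allowed. Its *value function* is $\varphi(x)=\min_{y\ge0}F(x,y)$. A *domain* $\mathcal D$ is a product of $r$ sets, each a finite union of compact intervals, possibly points, in $(0,\infty)$.

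A model and a domain have *height* at most $U$ if the following hold:

- $r+m\le U$ and $M\succeq I/U$;
- all coefficients and interval endpoints have absolute value at most $U$ and a common denominator at most $U$.

We fix $\varepsilon=1/(4k)$ and always take $U\ge k\nu/\varepsilon$. Below, $U'$ denotes a sufficiently large fixed power of $U$.

Let $y^\circ(x)$ be the minimizer defining $\varphi(x)$. Strong convexity gives

$$
F(x,y)\ge\varphi(x)+\|y-y^\circ(x)\|^2/U\qquad\forall y\ge0. \tag{6}
$$

It also shows that $\|y^\circ(0)\|$ and the Lipschitz constant of $y^\circ$ are $U^{O(1)}$. Hence

$$
\varphi(x)\ge\varphi(\bar x)-U'\big(\|x-\bar x\|+\|x-\bar x\|^2\big)\qquad\forall\bar x\in\mathcal D,\ x\in\mathbb R^r. \tag{7}
$$

Value functions can be added by giving them disjoint sets of $y$-variables. For an affine function $\ell$,

$$
-\ell_+^2=\min_{y\ge0}(y^2-2y\ell),\qquad \ell_+^2=\ell^2-(-\ell)_+^2.
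$$

A *spline* is a continuously differentiable function on $\mathbb R$ with finitely many quadratic pieces. It is a quadratic plus a linear combination of functions $(s-a)_+^2$. So any sum of splines of linear forms in $x$ is a value function, with one $y$-variable per breakpoint.

**Lemma 4.1.** Let $R$ be a positive integer and $\eta=1/(2R+6)$. For $(a,b)\in[R]^2$, let $q_{ab}(u,v)$ be polynomials of degree at most two, with integer coefficients bounded by $U\ge R$. There is a sum of three splines of linear forms that equals $q_{ab}$ on $[a,a+\eta]\times[b,b+\eta]$ for all $a,b$. Its model has $O(R^2)$ variables and height $U^{O(1)}$.

*Proof.* Let $\ell_j=u+(R+j)v$ for $j=0,1,2$. These forms span the linear forms in $(u,v)$, and their squares span the quadratic forms. Hence $q_{ab}=\sum_jg_{j,ab}(\ell_j)$ for univariate quadratics $g_{j,ab}$. Their coefficients can be taken to be multiples of $1/4$ of size $U^{O(1)}$.

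Each $\ell_j$ is injective on $[R]^2$ and maps the square at $(a,b)$ into $[i,i+\frac12]$, where $i=\ell_j(a,b)$. Define the $j$th spline to be $g_{j,ab}$ on this interval, and zero on $[i,i+\frac12]$ for the unused integers $0\le i\le R(R+3)$. Fill each gap with two quadratic pieces meeting at its midpoint, matching values and derivatives. ∎

**Lemma 4.2.** From a model and a domain $\mathcal D$ of height $U$, one can construct a model of height $U^{O(1)}$ with the same free variables, whose value function equals $\varphi$ on $\mathcal D$ and is at least $\min_{\mathcal D}\varphi-\varepsilon$ on $\mathbb R^r$.

*Proof.* For the $j$th factor of $\mathcal D$, define a spline $\pi_j$ in terms of the distance $d$ to that factor. It is zero on the factor and equals $d^2$ outside its convex hull. On a bounded gap of length $g$, it equals $2d^2$ for $d\le g/4$, and $g^2/4-2(g/2-d)^2$ otherwise. In all cases $\pi_j\ge d^2$.

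Add $W\sum_j\pi_j(x_j)$ to $\varphi$. By (7), applied with the nearest point $\bar x\in\mathcal D$, it suffices to take an integer $W\ge U'+U'^2/(4\varepsilon)$. ∎

The next lemma is the merging step.

**Lemma 4.3.** Consider a model of height $U$ with free variables $(b,z,w)$ and domain $\mathcal D=[\nu]^k\times[1,\nu+1]^k\times\mathcal D_0$. One can construct a model with free variables $(s,t,w)$, where $s\in\mathbb R^k$ and $t\in\mathbb R$, and a domain $\hat{\mathcal D}=\mathcal D_s\times\mathcal D_t\times\mathcal D_0$ with $\mathcal D_s\subseteq[1,\nu+1]^k$, such that

$$
\min_{\mathcal D}\varphi-\varepsilon\ \le\ \min_{\hat{\mathcal D}}\hat\varphi\ \le\ \min_{\mathcal D}\varphi.
$$

The new height is $U^{O(1)}$, and $\operatorname{poly}(k,\nu)$ nonnegative variables are added.

*Proof.* Let $R=k\nu^2$, take $\eta$ from Lemma 4.1, and put $\delta=\eta/(2k\nu)$. Define

$$
\mathcal D_s=\Big(\bigcup_{a\in[\nu]}[a,a+\delta]\Big)^k,\qquad \mathcal D_t=\bigcup_{a\in[R]}[a,a+\eta].
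$$

The formulas $b_j=\lfloor s_j\rfloor$ and $z_j=1+\nu(s_j-b_j)/\delta$ give a bijection from $\mathcal D_s$ onto $[\nu]^k\times[1,\nu+1]^k$.

*Step 1: recovering $b$ and $z$.* Let $\ell(s)$ be the vector of the $2k\nu$ affine functions $s_j-a+\frac23$ and $s_j-a+\frac13$, for $j\in[k]$ and $a\in[\nu]$. On $\mathcal D_s$, both functions are positive if $a\le b_j$ and negative otherwise. Hence

$$
b_j=3\sum_{a\in[\nu]}\Big[(s_j-a+\tfrac23)_+-(s_j-a+\tfrac13)_+\Big].
$$

There are thus affine maps $b(v)$ and $z(s,v)$ that return $b$ and $z$ when $v=\ell(s)_+$. Moreover,

$$
\theta(s):=\mathbf 1^T\ell(s)_+=\sum_j(2b_js_j-b_j^2)\in\big[\|b\|^2,\|b\|^2+\eta\big]\subseteq\mathcal D_t.
$$

Expand $(\theta(s)-t)^2$ on $\mathcal D_s\times\mathcal D_t$. Each term depends on at most two coordinates and is an integer quadratic on each product of their intervals. By Lemma 4.1, there is a sum $\psi$ of splines of linear forms with

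$$
\psi(s,t)=(\theta(s)-t)^2+\|\ell(s)_+\|^2\qquad\text{on }\mathcal D_s\times\mathcal D_t.
$$

*Step 2: the model.* Introduce variables $v\ge0$ and define

$$
\begin{aligned}
\hat F={}&F\big(b(v),z(s,v),w,y\big)-\kappa(\mathbf 1^Tv-t)(\mathbf 1^Ty+\mathbf 1^Tv)\\
&+W\big[\|v\|^2-2v^T\ell(s)+\psi(s,t)\big],
\end{aligned}
$$

where $\psi$ is represented by its own nonnegative variables.

The first term may give positive coefficients to products $v_iv_j$ and $v_iy_j$. The second term subtracts at least $\kappa$ from each of these coefficients. So the $(y,v)$-block is a Z-matrix for some integer $\kappa=U^{O(1)}$. The third term adds $WI$ to the $v$-block. Since the $y$-block is still $M$, the $(y,v)$-block is at least $I/(2U)$ for a sufficiently large $W=U^{O(1)}$. Thus $\hat F$ is a model.

*Step 3: its minimum.* Taking $v=\ell(s)_+$, $t=\theta(s)$ and $y=y^\circ(b,z,w)$ gives $\hat F=\varphi(b,z,w)$. This proves the upper bound.

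For the lower bound, fix $(s,t,w)\in\hat{\mathcal D}$ and $y,v\ge0$. Put

$$
\Delta^2=\|v-\ell(s)_+\|^2+(\theta(s)-t)^2,\qquad \beta=\|y-y^\circ(b,z,w)\|.
$$

The bracket multiplying $W$ is at least $\Delta^2$. The quantities $\|b(v)-b\|$, $\|z(s,v)-z\|$ and $|\mathbf 1^Tv-t|$ are at most $U^{O(1)}\Delta$. Using (6), we obtain

$$
\hat F\ge\varphi(b,z,w)+\beta^2/U+W\Delta^2-U'\Delta(1+\Delta+\beta),
$$

with $U'$ independent of $W$. The right side is at least $\varphi(b,z,w)-\varepsilon$ once $W\ge U'+UU'^2/4+U'^2/(4\varepsilon)$. ∎

**Proposition 4.1.** Given $k$ and a graph on $[\nu]$, one can construct in time $2^{O(k)}\operatorname{poly}(\nu)$ a model $F(u)$, $u=(x,y)$, with $r=2k-1$ free variables and a positive definite $x$-block, and rationals $U,\lambda>0$, such that:

(i) if the graph has a clique of size $k^2$, then $F(u)\le\frac18$ for some $u\in[0,U]^{r+m}$;

(ii) otherwise, $F(u)\ge\frac12+\lambda\|u\|^2$ on $\mathbb R^r\times\mathbb R^m_+$.

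*Proof.* For $b\in[\nu]^{k^2}$, count the pairs $i<j$ for which $\{b_i,b_j\}$ is not an edge, including those with $b_i=b_j$. By Lemma 4.1, this count agrees with a value function on the domain $[\nu]^{k^2}$. Its minimum there is $0$ in case (i) and at least $1$ in case (ii).

Split the variables into $k$ groups of size $k$. Apply Lemma 4.2, and enlarge the domain of the first group to $[1,\nu+1]^k$. Call this group $z$. For each remaining group $b$ in turn, apply Lemma 4.3 and then Lemma 4.2. Then enlarge the domain of $s$ to $[1,\nu+1]^k$ and use $s$ as the next $z$.

At the end there are $k+(k-1)$ free variables. The minimum over the domain has never increased. Each of the $2k-1$ applications of the lemmas loses at most $\varepsilon$ in the lower bound, and the last makes that bound valid on all of $\mathbb R^r$. So $F\ge-\frac12$ in both cases, and $F\ge\frac12$ in case (ii). In case (i), $F\le0$ at a nonnegative point whose coordinates are bounded by a fixed power $U$ of the height.

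Each application adds $\operatorname{poly}(k,\nu)$ variables and raises the height to a fixed power. Thus $m=\operatorname{poly}(k,\nu)$, and all numbers have $2^{O(k)}\log(2\nu)$ bits.

Finally, add $\lambda\|u\|^2$ with $\lambda=1/(8(r+m)U^2)$. This gives (i) and (ii). Since $F(x,0)\ge-\frac12+\lambda\|x\|^2$, the $x$-block is positive definite. ∎

### 4.2 Tightness for the Moment Bound

Let $V_A(\mu,\Sigma)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\tilde\xi^TA\tilde\xi]$. As in the hardness proof of [19], we pass from quadratic minimization to the moment bound by the ellipsoid method. The matrix $A$ stays fixed throughout the reduction.

**Lemma 4.4.** Let $\Xi$ be $\mathbb R^n_+$ or $\{0,1\}^n$, let $U\ge1$, and let $q(\xi)=\rho+\alpha^T\xi+\xi^T(\Gamma-A)\xi$, where $\Gamma$ is a Z-matrix. Given an oracle that evaluates $V_A$ on feasible data to any requested number of bits, one can distinguish in polynomial time between:

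(i) $q(u)\le\frac18$ for some $u\in\Xi\cap[0,U]^n$;

(ii) $q\ge\frac12$ on $\Xi$.

*Proof.* The function
$$\Psi(\mu,\Sigma)=\rho+\alpha^T\mu+\Gamma\bullet\Sigma-V_A(\mu,\Sigma)$$
is convex on feasible data. Every $\mathbb P\in\mathcal P$ satisfies $\Gamma\bullet\Sigma\ge\Gamma\bullet\mathbb E[\tilde\xi\tilde\xi^T]$, so $\Psi\ge\inf_\Xi q$. Also, $\Psi(u,uu^T)\le q(u)$ for $u\in\Xi$.

For $\Xi=\mathbb R^n_+$, choose a rational $\delta\in(0,1)$ of polynomial length such that adding $\delta\mathbf 1$ changes $q$ by at most $\frac18$ on $[0,U]^n$. Put

$$
\mathcal K=\{(\mu,\Sigma):\ \mu\ge\delta\mathbf 1,\ \Sigma\succeq\mu\mu^T,\ \operatorname{trace}\Sigma\le n(U+3)^2\}.
$$

These data are feasible by Lemma 3.4.

For $\Xi=\{0,1\}^n$, use the coordinates $\mu_i=\Sigma_{ii}$ and $\Sigma_{ij}$, $i<j$. Define $\mathcal K$ by $0\le\mu_i\le1$ and $-1\le\Sigma_{ij}\le\min(\mu_i,\mu_j)$. These data are feasible by the comonotone coupling.

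For both supports, $\min_{\mathcal K}\Psi\le\frac14$ in case (i) and $\min_{\mathcal K}\Psi\ge\frac12$ in case (ii). Truncate the epigraph of $\Psi$ over $\mathcal K$ at an explicit level exceeding $\max_{\mathcal K}\Psi+2$. Its closure is a convex body with known inner and outer balls, and the oracle decides weak membership in it. Weak optimization over such a body reduces in polynomial time to weak membership [10, Section 4.3]. ∎

**Theorem 4.1.** Let $\Xi=\mathbb R^n_+$ and $K=1$. Restrict the objective of (P) to either of the following families:

(i) $\xi^TA\xi$, with $A\succeq0$ of rank at most $\tau$;

(ii) $-(\xi_1\xi_2+\xi_3\xi_4+\dots+\xi_{2\tau-1}\xi_{2\tau})$.

Computing $value(\mathrm P)$ within $\epsilon$ is W[1]-hard in the parameter $\tau$ under Turing reductions. Unless ETH fails, it cannot be done in time $g(\tau)(L+\log(1/\epsilon))^{o(\tau^2)}$ for any computable $g$.

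*Proof.* By adding universal vertices, we may assume that the clique size sought is a square $k^2$. Take $F$ from Proposition 4.1, with quadratic blocks $(C,B,M)$, and let $\tau=r=2k-1$.

For (i), let $q(y)=\min_{x\in\mathbb R^r}F(x,y)$. Its quadratic part has matrix $M-A$, where $A=BC^{-1}B^T$ is positive semidefinite of rank at most $\tau$. Lemma 4.4 applies with $\Gamma=M$.

For (ii), introduce $\bar x\in\mathbb R^r_+$. Put $\theta_i=x_i+\bar x_i-U$ and

$$
q(x,\bar x,y)=F(x,y)+\sum_{i=1}^r\big[W\theta_i^2-\kappa\theta_i(\mathbf 1^Tx+\mathbf 1^Ty)\big].
$$

Choose $\kappa$ larger than the absolute values of all coefficients of $F$, and choose $W>\kappa+r(r+m)\kappa^2/(4\lambda)$. The only positive cross terms of $q$ are then $(2W-\kappa)x_i\bar x_i$.

Completing the squares in the $\theta_i$ gives $q\ge F-\lambda\|(x,y)\|^2$, while $q=F$ when $\bar x=U\mathbf 1-x$. So Lemma 4.4 applies with $\xi^TA\xi=-(2W-\kappa)\sum_ix_i\bar x_i$. This is a positive multiple of the objective in (ii).

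In both cases we decide the clique problem with $2^{O(k)}\operatorname{poly}(\nu)$ oracle calls, each of at most that length and with parameter $2k-1$. This proves W[1]-hardness. An algorithm with the stated running time would decide the clique problem in time $\hat g(k)\nu^{o(k^2)}$ for a computable $\hat g$, contradicting ETH by [5]. ∎

**Note.** Homogenizing $q-\frac14$ shows that the exponent in Theorem 3.1 is also optimal in order. The reduction uses numbers of magnitude $\nu^{2^{O(k)}}$. Thus the lower bound concerns data and accuracy encoded in binary, as does Theorem 3.2.

## 5 Examples

### 5.1 The Doubly Nonnegative Relaxation

For $K=1$, the relaxation in [19] optimizes over moment matrices that are positive semidefinite and entrywise nonnegative. It cannot replace the algorithm of Section 3, even for $\tau=1$.

**Proposition 5.1.** For $n=4$ and the objective $(\xi_1-\xi_4)^2$, there are feasible data for which the doubly nonnegative bound exceeds $value(\mathrm P)$.

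*Proof.* Index a symmetric $5\times5$ matrix $T$ by $0,\dots,4$ modulo $5$, and put
$$T_{ii}=1,\qquad T_{i,i+1}=-\cos\theta_i,\qquad T_{i,i+2}=\cos(\theta_i+\theta_{i+1}).$$
Hildebrand [11] proved that if all $\theta_i>0$ and $\sum_i\theta_i<\pi$, then $T$ is copositive but is not the sum of a positive semidefinite and a nonnegative matrix. Take $\theta_2=\pi/2$ and all other angles equal to $\pi/12$. Among the entries $T_{ij}$ with $1\le i<j\le4$, only $T_{14}$ is positive.

By duality, some doubly nonnegative $X$ has $T\bullet X<0$. After a small perturbation and scaling, we may assume that all its entries are positive and $X_{00}=1$. Set $\mu_i=X_{0i}$ and $\Sigma_{ij}=X_{ij}$. By Lemma 3.4, $\mathcal P\ne\emptyset$.

The moment matrix $Y$ of any $\mathbb P\in\mathcal P$ satisfies
$$0\le T\bullet Y\le T\bullet X+2T_{14}(Y_{14}-X_{14}).$$
So its objective value is smaller than that of $X$ by at least $|T\bullet X|/T_{14}$. Since $X$ is feasible for the relaxation, the claim follows. ∎

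### 5.2 A Concave Square

The condition $H\succeq0$ in Definition 1.1 cannot be dropped.

**Proposition 5.2.** For $\Xi=\mathbb R^n_+$, problem (P) is NP-hard for the objective $-(\mathbf 1^T\xi)^2$.

*Proof.* Let $G$ be the adjacency matrix of a graph with clique number $\omega$, and let $c\ge3$ be an integer. Put
$$q(\xi)=\tfrac12+(c-2)(\mathbf 1^T\xi)^2-(c-1)\xi^TG\xi.$$
The Motzkin–Straus theorem [14] states that $\xi^TG\xi\le(1-1/\omega)(\mathbf 1^T\xi)^2$ for $\xi\ge0$. So $q\ge\frac12$ if $\omega<c$. At the indicator vector of a clique of size $c$, we have $q=\frac12-c$. Apply Lemma 4.4 with $\Gamma=-(c-1)G$. ∎

### 5.3 Bernoulli Support

On $\{0,1\}^n$, the two parts of a correction behave very differently.

**Proposition 5.3.** Let $\Xi=\{0,1\}^n$ and $\mathcal P\neq\emptyset$. If each $A_k$ has a correction $(S_k,0)$ of order $\tau$, then (P) is solvable in time $2^\tau\operatorname{poly}(L)$. For a single square $(a^T\xi)^2$, problem (P) is NP-hard.

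*Proof.* Separation for the dual linear program requires minimizing quadratics with matrices $\Gamma-A_k$ over $\{0,1\}^n$, where $\Gamma$ is a Z-matrix. Once $\xi_{S_k}$ is fixed, this is a submodular minimization. The first claim follows from [10].

For the second, take a graph on $[\nu]$ with edge set $E$, and an integer $c\ge1$. Use binary variables $x_i,\bar x_i$, and put $\theta_i=x_i+\bar x_i-1$ and $a_i=(|E|+1)10^i$. Define

$$
q=2\sum_ia_i^2\theta_i^2-\Big(\sum_ia_i\theta_i\Big)^2+c-\sum_{\{i,j\}\in E}(x_i\bar x_j+\bar x_ix_j).
$$

Expansion shows that $q+\big(\sum_ia_i(x_i-\bar x_i)\big)^2$ has no positive cross term.

If $\theta\ne0$, let $i$ be the largest index with $\theta_i\ne0$. The first two terms of $q$ then sum to at least $(2-\frac{100}{81})a_i^2>2|E|$, so $q\ge1$. If $\theta=0$, then $q$ equals $c$ minus the size of the cut defined by $x$. Thus $\min q\le0$ if there is a cut of size at least $c$, and $\min q\ge1$ otherwise. Apply Lemma 4.4. ∎

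## 6 Conclusions

On the nonnegative orthant, the moment bound (P) remains polynomially solvable when its negative cross terms come from a fixed number $\tau$ of variables and squares. Under ETH, the optimal exponent has order $\tau^2$. In particular, distributionally robust regression with a maximum of square losses is polynomially solvable over this ambiguity set.

The algorithm uses the ellipsoid method, and we have not implemented it. A practical method for $\tau=1$ would be useful. We also leave open the support $[0,1]^n$, where the upper bounds destroy the convexity on which Lemma 3.2 depends.

## References

[1] N. Amenta. Helly-type theorems and generalized linear programming. *Discrete & Computational Geometry* 12, 241–261, 1994.

[2] M. Asteris, D. Papailiopoulos, A. Dimakis. Nonnegative sparse PCA with provable guarantees. *Proceedings of ICML*, 2014.

[3] G. Blekherman, S. S. Dey, A. Dunbar, B. Kocuk. Copositive matrices with ordered off-diagonal entries. arXiv:2605.15970, 2026.

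[4] S. Burer, K. Natarajan, R. Willemsen. On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996, revised 2026.

[5] J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 1346–1367, 2006.

[6] Y. Chen, Y. Xia. Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731, 2026.

[7] R. W. Cottle, J.-S. Pang, R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[8] R. W. Cottle, A. F. Veinott. Polyhedral sets having a least element. *Mathematical Programming* 3, 238–249, 1972.

[9] Y. Cui, T.-H. Chang, M. Hong, J.-S. Pang. A study of piecewise linear-quadratic programs. *Journal of Optimization Theory and Applications* 186, 523–553, 2020.

[10] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, 2nd edition. Springer, 1993.

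[11] R. Hildebrand. The extreme rays of the 5×5 copositive cone. *Linear Algebra and its Applications* 437, 1538–1547, 2012.

[12] M. Hladík, M. Černý, M. Rada. A new polynomially solvable class of quadratic optimization problems with box constraints. *Optimization Letters* 15, 2331–2341, 2021.

[13] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20(5), 223–228, 1980.

[14] T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17, 533–540, 1965.

[15] K. G. Murty, S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming* 39, 117–129, 1987.

[16] K. Natarajan, D. Padmanabhan, A. Ramachandra. Distributionally robust optimization through the lens of submodularity. Preprint.

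[17] P. M. Pardalos, S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* 1, 15–22, 1991.

[18] N. Shaked-Monderer. SPN graphs: when copositive = SPN. arXiv:1604.02172, 2016.

[19] B. Unluturk, D. Padmanabhan, K. Natarajan. On completely positive and semidefinite programs for moment bounds on maximum of random quadratics. arXiv:2610.19684, 2026.

[20] S. A. Vavasis. Quadratic programming is in NP. *Information Processing Letters* 36, 73–77, 1990.
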